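\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[small]{caption}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tabularx}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\def\ac{\mathsf{AC}^0}
\def\lspace{\mathsf{L}}
\def\nl{\mathsf{NL}}
\def\nc{\mathsf{NC}}
\def\ptime{\mathsf{P}}
\def\np{\mathsf{NP}}
\DeclareMathOperator{\sgn}{sgn}

\newcommand{\problem}[3]{
\begin{center}
{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}} \\
\midrule
{\bf Instance:} & #2 \\[1mm]
{\bf Question:} & #3 \\
\bottomrule
\end{tabularx}
}
\end{center}
}

\title{The Parallel Complexity of the Schulze Method and\\ Lexicographic Ranked Pairs\\ for Every Fixed Number of Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

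\begin{document}

\maketitle

\begin{abstract}
Csar, Lackner and Pichler proved that winner determination is NL-complete for the Schulze method and P-complete for the ranked pairs method with fixed tie-breaking. Their reductions use an unbounded number of voters. We strengthen both theorems to classifications for every fixed number of voters.
For the Schulze method, the problem is NL-complete from four voters on, even with linear orders, and it is in AC$^0$ for up to three voters, even with weak orders.
For ranked pairs with lexicographic tie-breaking by a given order of the candidates, it is P-complete from three voters on, and in logarithmic space for up to two.
If the ballots are linear and the first of them breaks the ties, then ranked pairs is P-complete from four voters on, and in logarithmic space for up to three.
\end{abstract}

\section{Introduction}

Many applications of preference aggregation combine a few rankings of very many alternatives. A standard example is meta-search, where the voters are search engines and the alternatives are web pages \citep{dwork}. For such data one would like a voting rule that can be evaluated in parallel.

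\citet{csar} studied this question for the Schulze method \citep{schulze} and the ranked pairs method \citep{tideman}. They showed that winner determination is $\nl$-complete for the first rule and $\ptime$-complete for the second. Thus the Schulze method can be computed in polylogarithmic time on polynomially many processors, while ranked pairs cannot unless $\nc=\ptime$. Both hardness proofs build a weighted graph and then turn it into an election whose number of voters grows with the graph. In the case of ranked pairs, the reduction gives each edge of the input its own majority margin, so no bounded electorate can realise it. These results therefore leave open whether a small number of rankings is easier to aggregate.

We answer this question for every fixed number of voters. Our main result is that ranked pairs with lexicographic tie-breaking is $\ptime$-complete for just \emph{three} linear orders, when the tie-breaking order of the candidates is part of the input. For the Schulze method, hardness starts at \emph{four} voters. Table~\ref{tab:results} gives the full picture. Its thresholds cannot be lowered unless $\lspace=\nl$ or $\lspace=\ptime$, respectively.

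\begin{table}[t]
\centering\small
\caption{Winner determination for a fixed number $n$ of voters. Ranked pairs breaks ties by an order $T$ of the candidates, using either lexicographic scheme of Section~\ref{sect:voting}. The first two rows hold for linear orders and for weak orders. The last row is for linear orders.}
\label{tab:results}
\begin{tabular}{lccc}
\toprule
 & $n\le 2$ & $n=3$ & $n\ge 4$\\ \midrule
Schulze & in $\ac$ & in $\ac$ & $\nl$-complete\\
Ranked pairs, $T$ in the input & in $\lspace$ & $\ptime$-complete & $\ptime$-complete\\
Ranked pairs, $T$ the first ballot & in $\lspace$ & in $\lspace$ & $\ptime$-complete\\
\bottomrule
\end{tabular}
\end{table}

\smallskip
\noindent
{\bf Structure and main results.}
Section~\ref{sect:prelim} contains the definitions, and Section~\ref{sect:complexity} states our two theorems. Open questions follow in Section~\ref{sect:conclusion}. The proofs are divided as follows.
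\\[1.1ex]
$\bullet$ \ Section~\ref{sect:schulze} treats the Schulze method. We show that reachability in the dominance graph of three weak orders is first-order definable, although this graph can have long shortest paths and large independent sets. We then prove $\nl$-hardness for four and for five linear orders.
\\[1.1ex]
$\bullet$ \ Section~\ref{sect:rp} treats ranked pairs. Its central construction makes three rankings execute an arbitrary Boolean circuit. A second construction handles four voters, one of whom breaks the ties. Both work for a whole class of ways to extend $T$ to pairs of candidates.

\smallskip
\noindent
{\bf Related work.}
The closest work is that of \citet{csar}. The $\ptime$-hardness proof in its 2025 version is due to Fitzsimmons, Hassan and Hemaspaandra, and our four-voter reduction for ranked pairs starts from the same problem as theirs. \citet{brandt} showed that the Schwartz set is $\nl$-complete. Later work on computing the Schulze method has concentrated on sequential running time \citep{sornat,arora}. We know of no earlier $\nl$- or $\ptime$-hardness result for the problems in Table~\ref{tab:results} with boundedly many voters.

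Bounded electorates are well studied for $\np$-hard problems. Deciding whether a candidate wins ranked pairs under \emph{some} tie-breaking is $\np$-complete \citep{brill}, even for eight voters \citep{bachmeier}. This does not settle the complexity for a \emph{given} tie-breaking. Kemeny's rule is $\np$-hard for four voters \citep{dwork} and, as shown recently, for three \citep{peters,madarasi}. From \citet{dwork} and \citet{bachmeier} we take the observation that four voters can induce any subdivided digraph. It makes the four-voter case of the Schulze method fairly routine, but it does not cover five linear orders. \citet{cechlarova} classify nomination problems for the Schulze method by the number of voters. They describe the winners for two linear orders, and, like us, they use three voters to build tournaments in which all but a few edges point backwards.

Reachability is first-order definable in tournaments \citep{tantau} and in digraphs of bounded independence number \citep{nickelsen}. This already gives our $\ac$ bound for three \emph{linear} orders. For weak orders we follow the strategy of these papers, which is to certify non-reachability by a closed set with a short description, but we need a new argument that such a set exists.

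\section{Preliminaries}
\label{sect:prelim}

A vertex of a digraph is \emph{within distance $k$} of a set $D$ if it can be reached from a member of $D$ by a path of at most $k$ edges. We use the classes $\ac\subsetneq\lspace\subseteq\nl\subseteq\nc\subseteq\ptime$, where $\ac$ is uniform. First-order definable properties are in $\ac$, and $\nl$ is closed under complement \citep[see][]{immerman}. Hardness always refers to log-space many-one reductions.

\subsection{Voting}
\label{sect:voting}

A profile consists of $n$ weak orders, the \emph{ballots}, on a set $A$ of candidates. Each ballot is encoded by its comparison matrix. (Lists of ranks can be converted to this form in $\ac$.) We write linear orders as lists, best candidate first. The \emph{margin} $\mu(a,b)$ is the number of voters who strictly prefer $a$ to $b$ minus the number who strictly prefer $b$ to $a$. If $\mu(a,b)>0$, then $a$ \emph{dominates} $b$, and $(a,b)$ is an edge of the \emph{dominance graph}.

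The \emph{width} of a path in this graph is the least margin on it. Let $p(a,b)$ be the largest width of a path from $a$ to $b$, or $0$ if there is none. Candidate $a$ is a \emph{Schulze winner} if $p(a,b)\ge p(b,a)$ for all $b\neq a$.

The \emph{ranked pairs method} uses a linear order $T$ on $A$. We write $a<b$ if $a$ comes before $b$ in $T$. Any two candidates are joined by exactly one \emph{arc}: it is $(a,b)$ if $\mu(a,b)>0$, or if $\mu(a,b)=0$ and $a<b$. An arc $(a,b)$ is \emph{forward} if $a<b$ and \emph{backward} otherwise. The arcs are processed by decreasing margin. An arc is \emph{rejected} if it closes a cycle with the arcs locked so far, and otherwise it is \emph{locked}. The transitive closure of the locked arcs is a linear order $\rhd$, whose top element is the winner. Note that an arc $(a,b)$ is locked if and only if $a\rhd b$. Processing the reverse pair $(b,a)$ at some time after the arc $(a,b)$, as some definitions do, does not change $\rhd$.

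There are two common ways to order arcs of equal margin.
\begin{itemize}[leftmargin=*]
\item The \emph{directed lexicographic scheme} sorts the arcs $(a,b)$ by $a$ and then by $b$.
\item The \emph{undirected lexicographic scheme} sorts them by $\min\{a,b\}$ and then by $\max\{a,b\}$.
\end{itemize}
Taking $T$ to be the ballot of a fixed voter makes the rule neutral. \citet{zavist} order undirected pairs by a ballot to obtain independence of clones. We call a processing order \emph{admissible} if, among arcs of equal margin,
\begin{equation}\label{eq:adm}
(a,b)\text{ precedes }(c,d)\quad\text{whenever}\quad a<c\ \text{ and }\ \min\{a,b\}<\min\{c,d\}.
\end{equation}
Both lexicographic schemes are admissible.

\begin{example}\label{ex:cycle}
{\em
Take the ballots $abc$, $bca$, $cab$ and let $a<b<c$. The arcs $(a,b)$, $(b,c)$, $(c,a)$ all have margin $1$, and every candidate is a Schulze winner. The directed scheme rejects $(c,a)$ and elects $a$. The undirected scheme rejects $(b,c)$ and elects $c$.
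\hfill$\diamond$
}
\end{example}

\subsection{Inducing Graphs with Few Voters}
\label{sect:induce}

Adding a linear order and its reverse to a profile changes no margin. We call this \emph{padding}. It carries each of our hardness results from $n$ to $n+2$ voters.

We also use a construction of \citet{erdos}. Let $(X_1,Y_1),\dots,(X_k,Y_k)$ be pairs of possibly empty lists that together contain each candidate once, and let a bar denote reversal. The two ballots \emph{generated} by these pairs are
\[
X_1\,Y_1\,X_2\,Y_2\cdots X_k\,Y_k
\qquad\text{and}\qquad
\overline{X_k}\;\overline{Y_k}\cdots\overline{X_2}\;\overline{Y_2}\;\overline{X_1}\;\overline{Y_1}.
\]
They contribute $2$ to $\mu(x,y)$ if $x\in X_i$ and $y\in Y_i$ for some $i$, and they cancel on all other pairs of candidates.

The \emph{subdivision} of a loop-free digraph $(V,E)$ has vertex set $V\cup E$ and edges $(u,e)$ and $(e,v)$ for each $e=(u,v)\in E$. Let $\mathrm{Out}(v)$ and $\mathrm{In}(v)$ list the edges that leave and enter $v$. Let $\pi_1,\pi_2$ be generated by the pairs $(v,\mathrm{Out}(v))$ and let $\pi_3,\pi_4$ be generated by the pairs $(\mathrm{In}(v),v)$, each time with the vertices $v$ in any order. These four ballots give margin $2$ to the edges of the subdivision and margin $0$ to all non-adjacent pairs \citep{dwork,bachmeier}.

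\section{Computational Complexity}
\label{sect:complexity}

For a rule $\mathcal R$ and a fixed number $n\ge1$ we consider the following problem.

\problem{$n$-Voter $\mathcal R$ Winner}{a profile of $n$ ballots, a candidate $c$ and, for ranked pairs, an order $T$}{Does $\mathcal R$ elect $c$?}

\begin{theorem}\label{thm:schulze}
\textsc{$n$-Voter Schulze Winner} is
\begin{enumerate}[label=(\alph*)]
\item in $\ac$ for $n\le3$, even for weak orders;
\item $\nl$-complete for every $n\ge4$, even for linear orders.
\end{enumerate}
The same holds for deciding whether $c$ is the unique Schulze winner.
\end{theorem}

\begin{theorem}\label{thm:rp}
Under either lexicographic scheme, the following holds for \textsc{$n$-Voter Ranked Pairs Winner}.
\begin{enumerate}[label=(\alph*)]
\item It is in $\lspace$ for $n\le2$, even for weak orders. It is $\ptime$-complete for every $n\ge3$, even for linear orders.
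\item If all ballots are linear and $T$ is the first ballot, it is in $\lspace$ for $n\le3$ and $\ptime$-complete for every $n\ge4$.
\end{enumerate}
The hardness reductions are correct for every admissible processing order.
\end{theorem}

Margins can be computed in logarithmic space. Hence membership in $\nl$, for winners and for unique winners, follows from the result of \citet{csar} for weighted graphs. Membership of ranked pairs in $\ptime$ is clear from the definition. The next two sections prove the remaining claims.

\section{Complexity of the Schulze Winner}
\label{sect:schulze}

\subsection{At Most Three Voters}

We begin with {\bf $\ac$-membership}. By adding voters who are indifferent between all candidates, we may assume $n=3$. Represent the ballot of voter $i$ by real numbers $x_i$ for $x\in A$, where larger is better. Then
\[
\mu(x,y)=\sgn(x_1-y_1)+\sgn(x_2-y_2)+\sgn(x_3-y_3).
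\]
Paths and distances refer to the dominance graph.

\begin{lemma}\label{lem:cover}
In a profile of three weak orders, let $X$ be the set of candidates reachable from a candidate $s$, including $s$. There is a set $D\subseteq X$ with $|D|\le25$ such that every member of $X$ is within distance $5$ of $D$.
\end{lemma}

\begin{proof}
By a theorem of \citet{chvatal}, every finite digraph has an independent set $Q$ such that all vertices are within distance $2$ of $Q$. Apply this to the subgraph induced by $X$, and fix $q\in Q$. Every $x\in Q$ has $\mu(x,q)=0$. A sum of three signs can vanish only if one of them does. Hence
\[
Q\subseteq\Pi_1\cup\Pi_2\cup\Pi_3,\qquad\text{where }\Pi_i=\{x\in X: x_i=q_i\}.
\]
It suffices to find, for each $i$, a set $D_i\subseteq X$ of size at most $8$ such that all of $\Pi_i$ is within distance $3$ of $D_i\cup\{s\}$. Then $D=D_1\cup D_2\cup D_3\cup\{s\}$ is as required.

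By symmetry let $i=1$. Put $X^+=\{y\in X:y_1>q_1\}$ and $X^-=\{y\in X:y_1<q_1\}$. Call $w\in\Pi_1$ an \emph{entry} if some member of $X^+\cup X^-$ dominates it. For $x,x'\in\Pi_1$, candidate $x$ dominates $x'$ exactly if $x_2\ge x'_2$ and $x_3\ge x'_3$, with at least one inequality strict. So dominance is transitive on $\Pi_1$. Consider a path from $s$ to some $x\in\Pi_1$. Its longest final segment inside $\Pi_1$ starts at $s$ or at an entry, and by transitivity $x$ is within distance $1$ of that start. It remains to choose $D_1$ so that every entry is within distance $2$ of it.

\emph{Entries dominated from $X^+$.} A candidate $y\in X^+$ dominates $w\in\Pi_1$ if and only if
\[
y_2>w_2\quad\text{or}\quad y_3>w_3\quad\text{or}\quad (y_2,y_3)=(w_2,w_3).
\]
If $X^+\ne\emptyset$, put two of its members into $D_1$: a candidate $y'$ for which $(y'_2,y'_3)$ is lexicographically largest, and a candidate $y''$ for which $y''_3$ is largest. Suppose that $y\in X^+$ dominates $w$. If $y'_2>w_2$ or $y''_3>w_3$, then $y'$ or $y''$ dominates $w$. Otherwise $(y_2,y_3)=(w_2,w_3)$, and $y$ maximises both coordinates in $X^+$. Then $(y'_2,y'_3)=(y_2,y_3)$, so $y'$ dominates $w$.

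\emph{Entries dominated from $X^-$.} Let $M_2$ and $M_3$ be the largest second and third coordinates in $\Pi_1$. Put into $D_1$ a member of $\Pi_1$ attaining $M_2$ and one attaining $M_3$. Every $y\in X^-$ with $y_2<M_2$ or $y_3<M_3$ is dominated by one of these two. So whatever $y$ dominates is within distance $2$ of $D_1$. The other members of $X^-$ fall into at most four classes, according to the value of $(\sgn(y_2-M_2),\sgn(y_3-M_3))\in\{0,1\}^2$. Two members of the same class have the same margin against each $w\in\Pi_1$. We put one member of each nonempty class into $D_1$.

In total $|D_1|\le2+2+4=8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:schulze}(a)]
We claim that $t$ is not reachable from $s$ if and only if there are candidates $d_1,\dots,d_{25}$, not necessarily distinct, with the following property: the set of candidates within distance $5$ of $\{d_1,\dots,d_{25}\}$ contains $s$, does not contain $t$, and has no outgoing edge. Such a set clearly rules out a path. Conversely, if there is no path, take the set $D$ of Lemma~\ref{lem:cover}; the candidates within distance $5$ of $D$ are exactly those reachable from $s$. The condition is a first-order formula in the three ballots. So $p(s,t)\ge1$ is first-order definable for $s\neq t$.

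For $k\in\{2,3\}$, we have $\mu(x,y)\ge k$ exactly if no voter strictly prefers $y$ and at least $k$ voters strictly prefer $x$. This relation is transitive, so $p(s,t)\ge k$ is equivalent to $\mu(s,t)\ge k$. Thus all values $p(s,t)\in\{0,1,2,3\}$ are first-order definable, and so are the properties of being a winner and of being the unique winner.
\end{proof}

\subsection{Four or More Voters}

For {\bf $\nl$-hardness} we reduce from reachability in an acyclic digraph $G$ whose vertices are given in topological order. This problem is $\nl$-hard, as one sees by adding a step counter to the configurations of a machine. By attaching a new source and a new target, we may assume that the source $s$ has no incoming edge, and that the target $t\neq s$ has an incoming edge and no outgoing edge.

\begin{proof}[Proof of Theorem~\ref{thm:schulze}(b)]
By padding, it suffices to treat $n=5$ and $n=4$. In both cases we construct a profile with candidates $s$ and $c$ such that
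\begin{itemize}[leftmargin=*]
\item if $s$ reaches $t$ in $G$, then $s$ is the unique Schulze winner;
\item otherwise $c$ is a Schulze winner.
\end{itemize}
As $\nl$ is closed under complement, this proves hardness of both problems.

\emph{Five voters.} Let $H$ be the subdivision of $G$, and take the ballots $\pi_1,\dots,\pi_4$ of Section~\ref{sect:induce}. Order the generating pairs so that $\pi_1=t\,\pi_1'$ and $\pi_3=s\,\pi_3'$. The latter is possible because $\mathrm{In}(s)$ is empty. Let $\pi_5$ list the vertices $v$ of $G$ in topological order, each followed by $\mathrm{Out}(v)$. It agrees with all edges of $H$. We add three candidates $a,b,c$ and use the ballots
\[
t\,a\,b\,c\,\pi_1',\qquad
b\,c\,\pi_2\,a,\qquad
s\,c\,\pi_3'\,a\,b,\qquad
\pi_4\,a\,b\,c,\qquad
a\,b\,c\,\pi_5 .
\]
The edges of $H$ have margin $3$, and non-adjacent vertices of $H$ have margin $\pm1$. Moreover, $\mu(a,b)=\mu(b,c)=3$ and $\mu(a,c)=1$. The remaining margins are as follows, where $x$ is any vertex of $H$ other than $s$ and $t$:
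\[
\begin{array}{c|rrr}
\mu & s & t & x\\ \hline
a & -1 & -3 & -1\\
b & 1 & -1 & 1\\
c & 1 & 1 & 3
\end{array}
\]
So the largest margin is $3$. The graph $K$ of the edges of margin $3$ consists of $H$, the path $t\to a\to b\to c$, and all edges $(c,x)$. In $K$, no edge enters $s$, and $c$ reaches every candidate except $s$. Also, $s$ reaches $c$ in $K$ if and only if $s$ reaches $t$ in $G$.

If $s$ reaches $t$, then $p(s,y)=3>p(y,s)$ for all $y\ne s$, so $s$ is the unique winner. Otherwise $p(s,c)\le1=p(c,s)$, and $p(c,y)=3$ for all $y\notin\{s,c\}$. So $c$ is a winner.

\emph{Four voters.} Induce the subdivision of $K$ by four ballots, so that every edge has margin $2$. If $s$ reaches $t$ in $G$, then $s$ reaches every candidate and has no incoming edge, so it is the unique winner. Otherwise, note that the only candidates not reachable from $c$ are $s$ and the midpoints of its outgoing edges. None of these reaches $c$, so $c$ is a winner.

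Both profiles can be written down in logarithmic space.
\end{proof}

\section{Complexity of the Ranked Pairs Winner}
\label{sect:rp}

Throughout this section the processing order is admissible. If an arc $(a,b)$ is rejected, there is a simple path from $b$ to $a$ of locked arcs that were all processed before $(a,b)$. We call it a \emph{blocking path}.

\subsection{Leaders and Log-Space Algorithms}

Call a candidate $u$ a \emph{leader} if $u\rhd a$ for all $a<u$. The first candidate in $T$ is a leader, and the last leader is the winner. For any candidate $u$ but the first, let $\ell(u)$ be the last leader before $u$. It is the $\rhd$-highest candidate before $u$. Hence $u$ is a leader if and only if $u\rhd\ell(u)$.

\begin{lemma}\label{lem:scan}
In any profile, a candidate $u$ other than the first is a leader if and only if there is a path from $u$ to $\ell(u)$ of locked arcs with positive margins.
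\end{lemma}

\begin{proof}
Let $a=\ell(u)$. Such a path implies $u\rhd a$. Conversely, let $u\rhd a$. Backward arcs have positive margin, so if $(u,a)$ is an arc, it is the required path. Otherwise $(a,u)$ is a rejected arc; take a blocking path. All its vertices other than $a$ are $\rhd$-above the leader $a$, so they come after $a$ in $T$. The last arc of the path is therefore backward. Any other arc has both ends after $a$. If it had margin $0$, then by~\eqref{eq:adm}, or by its smaller margin, it would be processed after $(a,u)$. So all margins on the path are positive.
\end{proof}

For three linear orders we can say more. Every arc has margin $1$ or $3$. The arcs of margin $3$ are called \emph{unanimous}. They contain no cycle, so they are all locked. Furthermore:
\begin{quote}
$(*)$ \ If at most one arc of a path is not unanimous, then the first vertex of the path dominates the last.
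\end{quote}
Indeed, at least two voters agree with every arc of such a path.

\begin{lemma}\label{lem:three}
The following holds in a profile of three linear orders.
\begin{enumerate}[label=(\roman*)]
\item If $a$ is a leader and $(a,u)$ is a forward arc, then $a\rhd u$.
\item If $u$ is not a leader, then there is a forward arc $(b,u)$ with $b\rhd u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $(a,u)$ is rejected. Then it has margin $1$. On a blocking path from $u$ to $a$, every vertex other than $a$ is $\rhd$-above $a$ and hence comes after $a$ in $T$. By~\eqref{eq:adm}, all arcs of the path except possibly the last are unanimous. By $(*)$, $u$ dominates $a$, a contradiction.

(ii) Let $b$ be the $\rhd$-lowest candidate with $b<u$ and $b\rhd u$. Suppose that the arc between them is $(u,b)$. It is rejected, so it has margin $1$. The interior vertices of a blocking path lie strictly between $b$ and $u$ in $\rhd$. By the choice of $b$, they come after $u$ in $T$. So every arc $(x,y)$ of the path except the first has $x>u$ and $\min\{x,y\}\ge u>b$. By~\eqref{eq:adm}, these arcs are unanimous. By $(*)$, $b$ dominates $u$, a contradiction.
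\end{proof}

These lemmas yield {\bf $\lspace$-membership} in the cases claimed in Theorem~\ref{thm:rp}.

\emph{At most two weak orders.} Here $x$ dominates $y$ exactly if some voter strictly prefers $x$ and none strictly prefers $y$. This is a strict partial order, so all arcs of positive margin are locked. By Lemma~\ref{lem:scan}, $u$ is a leader if and only if it dominates $\ell(u)$. We find the winner by scanning $T$ and storing only the current leader.

\emph{Three linear orders, $T$ the first ballot, directed scheme.} We claim that every forward arc $(a,u)$ is locked. A blocking path would contain an arc $(x,y)$ with $y\le a<x$. The first voter opposes this arc, so it has margin $1$. As $x>a$, it is processed after $(a,u)$, which is impossible. By the claim and Lemma~\ref{lem:three}(ii), the leaders are the candidates without an incoming forward arc. The last of these can be found in logarithmic space.

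\emph{Three linear orders, $T$ the first ballot, undirected scheme.} We show that again $u$ is a leader if and only if it dominates $\ell(u)$, so that a scan of $T$ finds the winner. Necessity follows from Lemma~\ref{lem:three}(i). In particular, each leader has a backward arc to the previous leader. The backward arcs are the pairs supported by voters $2$ and $3$ and opposed by voter $1$, so they form a transitive relation. Hence, if $u$ dominates $\ell(u)$, then it dominates all leaders before $u$.

Suppose that such a $u$ is not a leader, and let $a<u$ be the first leader with $a\rhd u$. Then $u$ is $\rhd$-above all candidates before $a$. The arc $(u,a)$ is rejected, so it has margin $1$. Every vertex of a blocking path other than $a$ is equal to $u$ or $\rhd$-above $u$, and so comes after $a$. Under the undirected scheme, all arcs of the path except possibly the first must then be unanimous. By $(*)$, $a$ dominates $u$, a contradiction.

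\subsection{Three Voters}
\label{sect:rp3}

To prove {\bf $\ptime$-hardness} for three linear orders, we read the forward arcs as the wires of a circuit of NOR gates. By recursion along $T$, call a candidate $u$ \emph{active} if there is no forward arc $(a,u)$ with $a$ active. Active candidates need not be leaders: consider $c$ in Example~\ref{ex:cycle} under the directed scheme. We therefore add a condition. A \emph{guard} for a path $a\to b\to u$ of two forward arcs is a candidate $g$ such that $a<g<u$, no forward arc enters $g$, and $(u,g)$ is a unanimous arc.

\begin{lemma}\label{lem:guard}
In a profile of three linear orders, suppose that every path of two forward arcs has a guard. Then the leaders are exactly the active candidates.
\end{lemma}

\begin{proof}
We use induction along $T$. If $u$ is not active, it has a forward arc from an active candidate, which is a leader. By Lemma~\ref{lem:three}(i), $u$ is not a leader.

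Suppose that $u$ is active but not a leader. Lemma~\ref{lem:three}(ii) gives a forward arc $(b,u)$ with $b\rhd u$. As $b$ is not active, there is a forward arc $(a,b)$ with $a$ active. Then $a$ is a leader, and $a\rhd b$ by Lemma~\ref{lem:three}(i). Let $g$ be a guard for $a\to b\to u$. It is active and precedes $u$, so it is a leader and $g\rhd a$. Unanimity gives $u\rhd g$. We obtain the cycle $u\rhd g\rhd a\rhd b\rhd u$, a contradiction.
\end{proof}

We next put circuit evaluation into a form that three voters can express.

\problem{Register Program Value}{Boolean registers $\rho_1,\dots,\rho_k$, all initially $1$, and a sequence of instructions, each of one of the forms
$\rho_j\gets\rho_{j-1}$, \ $\rho_j\gets\rho_{j+1}$, \ $\rho_j\gets\rho_{j-1}\vee\rho_j$, \ $\rho_j\gets\neg\rho_{j+1}$, with all indices in $\{1,\dots,k\}$}{Is $\rho_1=1$ after the last instruction?}

The following proof uses the classical crossing of wires by exclusive-or gates, as in the planar circuit value problem \citep{goldschlager}.

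\begin{lemma}\label{lem:program}
\textsc{Register Program Value} is $\ptime$-hard.
\end{lemma}

\begin{proof}
We reduce from the value problem for circuits with $g_0=1$ and gates $g_i=\mathrm{NOR}(g_a,g_b)$, where $a,b<i$. This problem is $\ptime$-complete \citep{ghr}.

We keep a list of bits in an initial segment of the registers. To duplicate entry $i$, execute $\rho_j\gets\rho_{j-1}$ for $j=k,\dots,i+1$. To replace entries $i$ and $i+1$ by their NOR, execute $\rho_{i+1}\gets\rho_i\vee\rho_{i+1}$, then $\rho_i\gets\neg\rho_{i+1}$, and then $\rho_j\gets\rho_{j+1}$ for $j=i+1,\dots,k-1$. These two operations give negation. With $\nu=\mathrm{NOR}(x,y)$, they also give the exclusive-or of adjacent entries:
\begin{align*}
(x,y)&\to(x,x,y,y)\to(x,\nu,y)\to(x,\nu,\nu,y)\\
&\to(\neg x\wedge y,\;x\wedge\neg y)\to(\neg(x\oplus y))\to(x\oplus y).
\end{align*}
Hence adjacent entries can be swapped:
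\[
(x,y)\to(x,x,y,y)\to(x,x\oplus y,y)\to(x,x\oplus y,x\oplus y,y)\to(y,x).
\]
Start with the list $(g_0)$. To append $g_i$ to $(g_0,\dots,g_{i-1})$, duplicate $g_a$ and swap the copy to the end, do the same for $g_b$, and take the NOR of the two copies. Finally, swap the output gate to the front. The length of the list never exceeds the number of gates by more than a constant, and we choose $k$ accordingly. The program can be generated with a constant number of counters.
\end{proof}

\noindent
{\bf The construction.}
Fix a program with $h$ instructions. The candidates form \emph{layers} $L_0,\dots,L_{2h}$. Layer $L_{2\tau}$ will hold the registers after $\tau$ instructions, and layer $L_{2\tau-1}$ executes instruction number $\tau$. Each layer $L_t$ contains a candidate $z_t$ and one candidate $v_{t,j}$ in each \emph{column} $j=1,\dots,k$. A layer $L_t$ that executes a negation $\rho_j\gets\neg\rho_{j+1}$ contains two more candidates $y_t$ and $y'_t$, both in column $j$.

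Every candidate other than the $z_t$ has \emph{offsets} $(\alpha,\beta,\gamma)$. The standard offsets are $(-6,0,6)$. The only exceptions are the candidates in column $j$ of an odd layer whose instruction writes to $\rho_j$. Their offsets are given in Table~\ref{tab:offsets}.

\begin{table}[t]
\centering\small
\caption{Offsets of a candidate in column $j$ of an odd layer $L_t$. The last two columns list the values of $d$ for which it has an arc from $v_{t-1,j+d}$ and an arc to $v_{t+1,j+d}$.}
\label{tab:offsets}
\begin{tabular}{lccc}
\toprule
candidate & $(\alpha,\beta,\gamma)$ & from & to\\ \midrule
standard & $(-6,0,6)$ & $0$ & $0$\\
$v_{t,j}$ for $\rho_j\gets\rho_{j-1}$ & $(-12,8,6)$ & $-1$ & $-1,0$\\
$v_{t,j}$ for $\rho_j\gets\rho_{j+1}$ & $(2,-5,6)$ & $1$ & $0$\\
$v_{t,j}$ for $\rho_j\gets\rho_{j-1}\vee\rho_j$ & $(-12,0,6)$ & $-1,0$ & $0$\\
$v_{t,j}$ for $\rho_j\gets\neg\rho_{j+1}$ & $(2,0,6)$ & none & $0$\\
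$y_t$ & $(1,-1,-3)$ & none & none\\
$y'_t$ & $(11,-7,-2)$ & none & none\\
\bottomrule
\end{tabular}
\end{table}

For $r=-1,\dots,2h+1$, the \emph{block} $B_r$ is a ranking of $L_{r-1}\cup L_r\cup L_{r+1}$, where layers that do not exist are omitted. A candidate in column $j$ of $L_t$ has the \emph{keys}
\[
(-1)^{t-1}10j+\alpha\ \text{ in }B_{t-1},\qquad
(-1)^{t}10j+\beta\ \text{ in }B_{t},\qquad
(-1)^{t+1}10j+\gamma\ \text{ in }B_{t+1}.
\]
Block $B_r$ lists first $z_{r+1}$, then the candidates with keys in decreasing order of their keys, then $z_r$, and finally $z_{r-1}$. Equal keys are ordered by any fixed numbering of the candidates. The ballot of voter $i\in\{1,2,3\}$ is the concatenation of the blocks $B_r$ with $r\equiv i\pmod 3$, in decreasing order of $r$. It contains every candidate exactly once.

The order $T$ lists the layers $L_0,L_1,\dots,L_{2h}$ in turn. Inside $L_t$ it is
\[
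z_t,v_{t,k},\dots,v_{t,1}\quad\text{for even }t,\qquad\qquad
z_t,v_{t,1},\dots,v_{t,k}\quad\text{for odd }t,
\]
with one exception. If $L_t$ executes $\rho_j\gets\neg\rho_{j+1}$, then the segment $v_{t,j},v_{t,j+1}$ is replaced by
\begin{equation}\label{eq:segment}
y_t,\quad v_{t,j+1},\quad y'_t,\quad v_{t,j}.
\end{equation}
The distinguished candidate is $v_{2h,1}$, the last one in $T$. All keys have logarithmic length, so the construction takes logarithmic space.

\medskip
\noindent
{\bf Forward arcs between layers.}
Let $x\in L_t$ and $x'\in L_{t'}$ with $t<t'$. A voter who has them in different blocks prefers $x'$. If $t'\ge t+2$, they share at most one block, so their arc is backward. If $t'=t+1$, they share exactly $B_t$ and $B_{t+1}$. Their arc is then forward if and only if $x$ is above $x'$ in both of these blocks.

The candidate $z_t$ is first in $B_{t-1}$. It is below all of $L_{t+1}$ in both $B_t$ and $B_{t+1}$. So it lies on no forward arc between layers, and every member of $L_{t+1}$ has a unanimous arc to $z_t$.

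Now let $t$ be odd, and let $x\in L_t$ have column $j$ and offsets $(\alpha,\beta,\gamma)$. Its three keys are $10j+\alpha$, $-10j+\beta$ and $10j+\gamma$. The keys of $v_{t-1,j+d}$ in $B_{t-1}$ and $B_t$ are $10(j+d)$ and $-10(j+d)+6$. The keys of $v_{t+1,j+d}$ in $B_t$ and $B_{t+1}$ are $-10(j+d)-6$ and $10(j+d)$. Therefore
\begin{align*}
(v_{t-1,j+d},\,x)\text{ is an arc}&\iff \alpha<10d<6-\beta,\\
(x,\,v_{t+1,j+d})\text{ is an arc}&\iff -6-\beta<10d<\gamma.
\end{align*}
None of these bounds is a multiple of $10$, so equal keys play no role. This gives the last two columns of Table~\ref{tab:offsets}.

\medskip
\noindent
{\bf Forward arcs inside a layer.}
The three voters compare members of $L_t$ in the blocks $B_{t-1}$, $B_t$ and $B_{t+1}$. In the last two, $z_t$ is below the rest of $L_t$, so it lies on no forward arc. If $t$ is even, then $B_{t-1}$ and $B_{t+1}$ both prefer smaller columns, so all arcs inside $L_t$ are backward.

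Let $t$ be odd. All non-standard candidates of $L_t$ lie in one column $j$. They satisfy $-16<\alpha<4$ and $-4<\gamma<16$, except that $y'_t$ has $\alpha=11$, which is still below $14$. So $B_{t-1}$ and $B_{t+1}$ both prefer larger columns, except on the pair $\{y'_t,v_{t,j+1}\}$. Hence a forward arc inside $L_t$ must have both ends in the segment~\eqref{eq:segment}. After subtracting $(10j,-10j,10j)$, the keys of the four candidates in this segment are, in order,
\[
(1,-1,-3),\qquad(4,-10,16),\qquad(11,-7,-2),\qquad(2,0,6).
\]
Comparing the six pairs shows that the only forward arc is $(v_{t,j+1},v_{t,j})$, and that $(v_{t,j},y_t)$ is unanimous.

\medskip
\noindent
{\bf Guards.}
We have seen that no forward arc enters any $z_t$, $y_t$ or $y'_t$. Let $a\to b\to u$ be a path of forward arcs. At most one of its arcs lies inside a layer.
\begin{itemize}[leftmargin=*]
\item If neither does, then $a\in L_{t-1}$, $b\in L_t$ and $u\in L_{t+1}$ for some $t$, and $z_t$ is a guard.
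\item If the second does, the path is $v_{t-1,j+1}\to v_{t,j+1}\to v_{t,j}$, and $y_t$ is a guard.
\item If the first does, the path is $v_{t,j+1}\to v_{t,j}\to v_{t+1,j}$, and $y'_t$ is a guard. Indeed, $v_{t+1,j}$ is above $y'_t$ in $B_t$ because $-6>-7$, and in $B_{t+1}$ because $0>-2$. The remaining voter has it in a higher block.
\end{itemize}
So Lemma~\ref{lem:guard} applies.

\medskip
\noindent
{\bf Correctness.}
Give a candidate the value $1$ if it is active and $0$ otherwise. We claim that $v_{2\tau,i}$ has the value of $\rho_i$ after $\tau$ instructions. No forward arc enters $L_0$, so this holds for $\tau=0$. Suppose that $L_{t-1}$ holds the values $\rho_1,\dots,\rho_k$, where $t$ is odd, and that the instruction of $L_t$ writes to register $j$. For $i\ne j$, the value of $v_{t,i}$ is $\neg\rho_i$. For the four instructions, in the order of Table~\ref{tab:offsets}, the value of $v_{t,j}$ is
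\[
\neg\rho_{j-1},\qquad\neg\rho_{j+1},\qquad\neg(\rho_{j-1}\vee\rho_j),\qquad\rho_{j+1}.
\]
In the last case this is because its only incoming forward arc comes from $v_{t,j+1}$. Thus each $v_{t,i}$ holds the negation of the new content of register $i$. The only forward arc into $v_{t+1,i}$ comes from $v_{t,i}$, with one exception: for the instruction $\rho_j\gets\rho_{j-1}$, there is also an arc from $v_{t,j}$ to $v_{t+1,j-1}$. This arc has no effect, since $v_{t,j}$ and $v_{t,j-1}$ then have the same value. The claim follows.

The last candidate $v_{2h,1}$ wins if and only if it is a leader. By Lemma~\ref{lem:guard}, this happens if and only if it is active, that is, if and only if the program ends with $\rho_1=1$. This proves hardness for $n=3$.

Padding with $T$ and its reverse, and naming $T$ the first ballot, gives hardness in both parts of Theorem~\ref{thm:rp} for all odd $n\ge5$.

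\subsection{Four Voters}

It remains to prove {\bf $\ptime$-hardness} for four linear orders of which the first is $T$. Padding then covers all even $n\ge4$ in both parts of Theorem~\ref{thm:rp}. We reduce from the complement of the following $\ptime$-complete problem \citep{greenlaw,ghr}.

\problem{Edge Maximal Acyclic Subgraph}{a digraph $G$ with linearly ordered edges, and an edge $f=(u,v)$}{Go through the edges in order, and \emph{keep} each one that closes no cycle with those kept before. Is $f$ kept?}

Loops are never kept, so we may assume that there are none. Let $e_1,\dots,e_k$ be the edges before $f$. Then $f$ is not kept if and only if the kept edges among these contain a path from $v$ to $u$.

The candidates are $c$, $d$, and four candidates $e^1,e^2,e^3,e^4$ for each $e\in\{e_1,\dots,e_k\}$. The first two ballots are generated, as in Section~\ref{sect:induce}, by the pairs
\[
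(d,\emptyset),\ (c,\emptyset),\ (e_1^3,e_1^4),\ (e_1^1,e_1^2),\ \dots,\ (e_k^3,e_k^4),\ (e_k^1,e_k^2).
\]
So the first ballot is $T=d\;c\;e_1^3\,e_1^4\,e_1^1\,e_1^2\cdots e_k^3\,e_k^4\,e_k^1\,e_k^2$. The other two ballots are generated by all pairs $(e^2,e^3)$ and one pair $(X_w,Y_w)$ for each vertex $w$ of $G$. Here $X_w$ lists the $e^4$ with $e$ entering $w$, and $Y_w$ lists the $e^1$ with $e$ leaving $w$. In addition, $c$ is put into $X_v$ and $d$ into $Y_u$. The construction takes logarithmic space.

All positive margins equal $2$. The arcs of positive margin are those of the \emph{gadgets} $e^1\to e^2\to e^3\to e^4$ and the \emph{connectors} in $\bigcup_w X_w\times Y_w$. None of them enters $c$ or leaves $d$. A simple cycle of such arcs therefore passes through complete gadgets, whose edges form a closed walk in $G$. Let $e$ be the latest of these edges. Apart from $(e^1,e^2)$ and $(e^2,e^3)$, every arc of the cycle starts at a candidate before $e^1=\min\{e^1,e^2\}$. By~\eqref{eq:adm}, it is processed before $(e^1,e^2)$. Hence \emph{the last processed arc of the cycle lies in its latest gadget}. A rejected arc is the last processed arc of the cycle that it forms with a blocking path. In particular, all connectors are locked.

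Call a gadget \emph{intact} if its three arcs are locked. We show by induction that the gadget of $e$ is intact if and only if $e$ is kept. Suppose that an arc of this gadget is rejected. The other gadgets on a blocking path are intact, and they are earlier by the previous paragraph. Their edges are kept and close a cycle with $e$, so $e$ is not kept. Conversely, suppose that $e$ closes a cycle with earlier kept edges. Their gadgets are intact and all connectors are locked. As the locked arcs contain no cycle, the gadget of $e$ is not intact.

Consequently, $f$ is not kept if and only if there is a path from $c$ to $d$ of locked arcs with positive margins. Since $\ell(c)=d$, Lemma~\ref{lem:scan} shows that this holds if and only if $c$ is a leader. If $c$ is a leader, it is the last one: by the same lemma, the next leader would need a path of positive margins into $c$. So $c$ wins if and only if $f$ is not kept. This completes the proof of Theorem~\ref{thm:rp}.\hfill$\square$

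\section{Conclusion and Directions for Future Work}
\label{sect:conclusion}

The gap in parallel complexity found by \citet{csar} does not depend on a large electorate. It is widest for three voters, where Schulze winners can be computed in constant depth while ranked pairs, with lexicographic tie-breaking by a given order, is already $\ptime$-complete.

Several questions remain. Our constant-depth circuits have polynomial size of high degree, and it would be useful to have a parallel algorithm for three voters that does little work. We have not shown that the log-space cases of ranked pairs are $\lspace$-hard, and our classification does not cover every conceivable tie-breaking scheme. Finally, our reductions for ranked pairs choose $T$ carefully. We do not know whether a uniformly random $T$ makes ranked pairs efficiently parallelisable for every fixed number of voters.

\end{document}
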